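# Reversing Scholz's ordering: minimax *L*- and *R*-estimators under symmetric contamination

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, L- and R-estimators, minimax variance, gross errors, least concave majorant.
*AMS subject classifications:* Primary 62F35, secondary 62G30.

## ABSTRACT

Scholz (1974) showed that, of an L-estimator and an R-estimator efficient at the same strongly unimodal law, the R-estimator never has the larger asymptotic variance. Wiens (1990) showed that both can lose the saddle-point property in gross-error neighbourhoods of other laws. We ask which class is then better, once weights and scores are each chosen to minimize the maximum variance. We consider symmetric $\epsilon$-contamination of a smooth, positive, symmetric density with finite Fisher information.

If the density is unimodal, we find the minimax R-estimator, show that the minimax variance of L-estimators is never larger, and characterize when it is smaller. If its score function is eventually strictly increasing, we give a necessary and sufficient condition for L-estimation to attain Huber's bound for all small $\epsilon$. This yields neighbourhoods in which an L-estimator attains the bound and no R-estimator does. For Student's $t_\nu$, L-estimation is strictly better exactly when $\epsilon$ is below a threshold. As $\epsilon\to0$ its excess over Huber's bound is asymptotic to an explicit multiple of $\epsilon^{\min(11/5,\,1+2/\nu)}$, while that of R-estimation stays bounded away from zero.

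## RÉSUMÉ

On compare les variances minimax des L- et des R-estimateurs sous contamination symétrique d'une densité régulière, positive, symétrique et d'information finie. Si elle est unimodale, on obtient le R-estimateur minimax et on montre que les L-estimateurs font au moins aussi bien. On exhibe des voisinages où la borne de Huber est atteinte par un L-estimateur mais par aucun R-estimateur. Pour les lois de Student, on calcule un équivalent de l'écart entre la variance minimax des L-estimateurs et cette borne lorsque $\epsilon\to0$.

## 1. INTRODUCTION AND SUMMARY

Suppose that $\theta$ is to be estimated from a sample with d.f. $F(x-\theta)$, where $F$ is symmetric and has a positive density $f$ and finite Fisher information $I(F)$. It is convenient to fold the line at the origin. On $[0,\infty)$ put $p=2f$ and $P=2F-1$, and on $[0,1)$ put
$$Q=P^{-1},\qquad h=p\circ Q=1/Q',\qquad \varphi_F=-h'=(-f'/f)\circ Q .$$
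Then $h(1-)=0$ and $I(F)=\|\varphi_F\|^2$, norms and inner products being those of $L^2(0,1)$.

We index the symmetric weights $m$ of an L-estimator, and the antisymmetric scores $J$ of an R-estimator, by $s=2u-1$, where $u\ge\frac12$ is the usual argument. The asymptotic variances (Huber 1981, Chapter 3) become
$$V_L(m,F)=\frac{\|Z_F\|^2}{(\int_0^1m)^2},\quad Z_F(s)=\int_0^s m\,dQ;\qquad V_R(J,F)=\frac{\|J\|^2}{\langle J,\varphi_F\rangle^2}. \tag{1.1}$$
We admit every integrable $m$ with $\int m\ne0$, and every nonzero $J\in L^2$ that is locally absolutely continuous on $[0,1)$ with $J(0)=0$. Weights may be negative, and scores need not be monotone. Our results concern the functionals (1.1). The upper bounds use only bounded, trimmed weights and monotone Lipschitz scores.

The target distribution $G$ is assumed throughout to satisfy
$$g=G'\text{ is even, positive and three times continuously differentiable, and } I(G)<\infty. \tag{1.2}$$
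Put $\psi=-g'/g$ and $L=2\psi'-\psi^2$. For $0<\epsilon<1$ let
$$\mathcal F=\{F\mid F\text{ symmetric},\ I(F)<\infty,\ f\ge(1-\epsilon)g\},$$
and let $F_0$ minimize $I(F)$ in $\mathcal F$, with $I_0=I(F_0)$. The quantities to be compared are Huber's (1964) bound $v_0=1/I_0$ and
$$v_L=\inf_m\sup_{\mathcal F}V_L(m,F),\qquad v_R=\inf_J\sup_{\mathcal F}V_R(J,F).$$

Jaeckel (1971) proved that $v_L=v_R=v_0$ when $G$ is strongly unimodal. Later comparisons have mostly favoured ranks. Scholz's inequality, extended by Froda (1986), holds distribution by distribution. In Kolmogorov and Lévy neighbourhoods of the normal law, the saddle-point property holds for R-estimation and fails for L-estimation (Sacks and Ylvisaker 1972; Collins 1983; Collins and Wiens 1989). Sacks and Ylvisaker (1982) gave a class in which it fails for both.

The closest work is Wiens (1990). He noted that if $F_0$ is strongly unimodal, a saddle point for L-estimation entails one for R-estimation. For contaminated Student laws he showed that neither exists, and that on a certain subneighbourhood the efficient L-estimator has bounded variance while the efficient R-estimator does not. Those results concern the two estimators efficient at $F_0$. By Lemma 2.1 below, both have unbounded variance on the whole Student neighbourhood, so they do not indicate how $v_L$ and $v_R$ compare. We prove the following.

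1. If $G$ is unimodal, then $v_R$ is given by a least concave majorant, and $v_0\le v_L\le v_R$ for every $\epsilon$. There is an exact criterion for $v_L=v_R$ (Theorems 2.1 and 2.2).
2. The equality $v_L=v_0$ forces $F_0$ to have Huber's form, with all contamination in exponential tails (Theorem 2.3). If $\psi$ is eventually strictly increasing, it holds for all small $\epsilon$ if and only if $L>-\psi^2(\infty)$ everywhere (Theorem 2.4).
3. For a symmetric finite normal mixture that is not strongly unimodal, $v_0=v_L<v_R$ for all small $\epsilon$ (Example 3.1). We know of no earlier example of this pattern.
4. For Student's $t_\nu$ we have $v_0<v_L<v_R$ if $\epsilon<\epsilon_\nu$. Otherwise $v_0<v_L=v_R$, and a minimax L-estimator is explicit (Theorem 3.1). Theorem 3.2 gives the exact asymptotic size of $v_L-v_0$ as $\epsilon\to0$.

The least concave majorant of a density-quantile function was used by Feng, Kao, Xu and Samworth (2024) to find the best convex M-estimator at a fixed distribution. Theorem 2.1 combines that device with Jaeckel's pointwise comparison of densities, and with Wiens's observation that a spike in the density defeats a nonmonotone score. The function $K_0$ of Section 3 is also taken from Wiens (1990).

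## 2. MAIN RESULTS

### 2.1. Preliminaries

A minimizer $F_0$ exists. Indeed, by weak compactness $4\int u'^2$ has a minimum over even $u\ge\{(1-\epsilon)g\}^{1/2}$ with $\int u^2\le1$. If $\int u^2<1$ there, upward variations give $u''\le0$ on the line, which is impossible for a positive square-integrable function. Thus $f_0=u^2$ will do. The subscript 0 refers to $F_0$, and $\psi_0=-f_0'/f_0$.

Put $\gamma=2(1-\epsilon)g$ and $\Gamma(x)=\int_0^x\gamma$. Let $h_\epsilon=\gamma\circ\Gamma^{-1}$ on $[0,1-\epsilon)$, and $h_\epsilon=0$ on $[1-\epsilon,1]$. Each $F\in\mathcal F$ satisfies
$$Q(s)=\Gamma^{-1}(s-c(s)),\qquad Q'\le 1/\gamma(Q), \tag{2.1}$$
where $c(s)$, the contaminating mass below level $s$, is nondecreasing from $0$ to $\epsilon$. If $m$ vanishes near 1 and $\chi\in L^2$, Fubini's theorem gives
$$\langle Z_F,\chi\rangle=\int_0^1 m(s)\Big(\int_s^1\chi\Big)\,dQ(s). \tag{2.2}$$
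We shall also use the elementary fact that
$$h_n(1)=0,\quad \sup\|h_n'\|<\infty,\quad h_n\to h\text{ a.e.}\quad\Longrightarrow\quad h_n'\to h'\text{ weakly in }L^2. \tag{2.3}$$
Write $F^{(n)}(x)=(1-\epsilon)G(x)+\epsilon G(x/n)$. Let $B$ be the d.f. with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$.

**LEMMA 2.1.** (i) *If $\sup_{\mathcal F}V_L(m,F)<\infty$, then $m=0$ a.e. on $(1-\epsilon,1)$.*

(ii) *If $\sup_{\mathcal F}V_R(J,F)<\infty$, then, after a change of sign if necessary, $\langle J,\varphi_F\rangle>0$ on $\mathcal F$ and $J$ is nondecreasing.*

*Proof.* (i) The functions $Q^{(n)}/n$ converge to $Q_\infty(s)=Q_G((s-1+\epsilon)_+/\epsilon)$, and their derivatives are uniformly bounded on compact subsets of $[0,1)$. Hence $Z_{F^{(n)}}(s)/n\to\int_0^sm\,dQ_\infty$. By Fatou's lemma the limit vanishes identically, and $Q_\infty'>0$ on $(1-\epsilon,1)$.

(ii) The functional $\langle J,\varphi_F\rangle$ has no zero in the convex set $\mathcal F$, and by (2.3) it is continuous along segments. We may therefore take it to be positive.

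Given $s_0\in(0,1)$, choose $x_0>0$ with $0<s_0-\Gamma(x_0)<\epsilon$. For small $\eta>0$ put
$$p_n(x)=\gamma(x)+r(x)+\eta nB'(n(x-x_0)).$$
Here $r\ge0$ is smooth and compactly supported in $(0,\infty)\setminus\{x_0\}$. It has total mass $\epsilon-\eta$, of which $s_0-\Gamma(x_0)$ lies below $x_0$. Then $I(F_n)=O(n^2)$, and $h_n/n$ tends a.e. to $\eta B'\circ B^{-1}((s-s_0)/\eta)$ on $(s_0,s_0+\eta)$ and to zero elsewhere. By (2.3),
$$\int_{s_0}^{s_0+\eta}J'(s)\,B'\circ B^{-1}((s-s_0)/\eta)\,ds\ge0 .$$
Dividing by $\eta$ and letting $\eta\to0$ gives $J'(s_0)\ge0$ at every Lebesgue point. Q.E.D.

Let $\Pi$ be the projection onto the closed cone of nonnegative, nondecreasing functions in $L^2$. By (ii),
$$v_R\ge\|\Pi\varphi_F\|^{-2}\ge 1/I(F),\qquad F\in\mathcal F, \tag{2.4}$$
and the second inequality is strict unless $F$ is strongly unimodal.

Lower bounds for $v_L$ will come from displacing $F_0$ at random. For $e\in C_c^\infty(0,\infty)$ with $|e'|<1$, let $F_e$ have quantile function $Q_0+e\circ Q_0$. Identify functions of $s$ with functions of $x$ through $s=P_0(x)$, and define a bounded operator on $L^2$ by
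$$(S_ez)(x)=z(x)e'(x)-\int_0^xz(y)e''(y)\,dy. \tag{2.5}$$
For absolutely continuous $z$ this equals $\int_0^xz'e'$.

**LEMMA 2.2.** *Let $F_{e_1},\dots,F_{e_n}\in\mathcal F$, with $\sum\pi_je_j=0$ for some probabilities $\pi_j$. If $m$ vanishes near 1, $\int m=I_0$, and $Z=Z_{F_0}$, then*
$$I_0^2\Big\{\sup_{\mathcal F}V_L(m,F)-v_0\Big\}\ge\|Z-\varphi_0\|^2+\sum\pi_j\|S_{e_j}Z\|^2 .$$

*Proof.* Since $Z_{F_e}=Z+S_eZ$ and $S_e$ is linear in $e$, we have $\sum\pi_j\|Z_{F_{e_j}}\|^2=\|Z\|^2+\sum\pi_j\|S_{e_j}Z\|^2$. By (2.2), $\langle Z,\varphi_0\rangle=I_0$, so that $\|Z\|^2=I_0+\|Z-\varphi_0\|^2$. Q.E.D.

In particular $v_L\ge v_0$.

### 2.2. The Minimax R-Estimator

Suppose that $G$ is unimodal. Let $\hat h$ be the least concave majorant of $h_\epsilon$ on $[0,1]$, and put
$$\hat J=-\hat h',\qquad \hat I=\|\hat J\|^2,\qquad \hat Q(s)=\int_0^s1/\hat h .$$
Then $\hat Q$ belongs to a symmetric, strongly unimodal law $\hat F$ with $I(\hat F)=\hat I$. This law need not lie in $\mathcal F$.

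**THEOREM 2.1.** *If $G$ is unimodal and satisfies* (1.2)*, then $v_R=1/\hat I$, and $\hat J$ attains this value. Moreover, $v_R=v_0$ if and only if $\hat F\in\mathcal F$.*

*Proof.* Since $\hat h(s)\ge(1-s)h_\epsilon(0)$, the contact set $\{\hat h=h_\epsilon\}\setminus\{1\}$ is a compact subset of $[0,1-\epsilon)$. On it $\hat J=-h_\epsilon'$, and in particular $\hat J(0)=0$. On the closure of each complementary interval $\hat J$ is constant. So $\hat J$ is nondecreasing and Lipschitz, and $\hat J'=0$ off the contact set.

By (2.1) and unimodality, $h\ge h_\epsilon$ for all $F\in\mathcal F$. Therefore
$$\langle\hat J,\varphi_F\rangle=\int\hat J'h\ge\int\hat J'\hat h=\hat I, \tag{2.6}$$
which gives $V_R(\hat J,F)\le1/\hat I$.

Now let $J$ be as in Lemma 2.1(ii). We have $I(F^{(n)})\le I(G)$ and $h^{(n)}\to h_\epsilon$ a.e., so by (2.3)
$$0\le\lim\langle J,\varphi_{F^{(n)}}\rangle=\int J'h_\epsilon\le\int J'\hat h=\langle J,\hat J\rangle\le\|J\|\hat I^{1/2}.$$
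Hence $v_R\ge1/\hat I$.

If $\hat F\in\mathcal F$, then $v_0\ge1/\hat I=v_R\ge v_0$. Conversely, if $I_0=\hat I$, then (2.6) forces $\varphi_0=\hat J$, that is, $\hat F=F_0$. Q.E.D.

### 2.3. Comparison of the Two Minimax Variances

Restrict the quantile functions $Q$ of the members of $\mathcal F$ to $[0,1-\epsilon)$, and let $\mathcal C$ be their closed convex hull under locally uniform convergence. By (2.1), the members of $\mathcal C$ are uniformly Lipschitz on each compact subinterval.

**THEOREM 2.2.** *If $G$ is unimodal and satisfies* (1.2)*, then $v_L\le v_R$ for every $\epsilon$. Equality holds if and only if the restriction of $\hat Q$ lies in $\mathcal C$, and then $\hat m=\hat J'\hat h$ attains $v_L$.*

*Proof.* The weights $\hat m$ are nonnegative, vanish off the contact set, and have integral $\hat I$. As $h\ge\hat h$ on that set, $\hat Z_F(s)=\int_0^s\hat m\,dQ$ satisfies
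$$0\le\hat Z_F\le\hat J,\qquad\text{whence}\qquad\|\hat Z_F\|^2\le\hat I-\|\hat J-\hat Z_F\|^2 . \tag{2.7}$$
Thus $\sup V_L(\hat m,F)\le1/\hat I=v_R$.

Suppose that $\hat Q\notin\mathcal C$. A compactly supported signed measure then separates $\hat Q$ strictly from $\mathcal C$. Integration by parts yields $\eta>0$ and a bounded $w$, compactly supported in $[0,1-\epsilon)$, such that
$$\int w\,dQ\le\int w\,d\hat Q-\eta,\qquad F\in\mathcal F .$$
Take $m=\hat m+tw/\hat h$ with $t>0$, so that $\int m=\hat I+t\int w\,d\hat Q$. Write $Z_F=\hat Z_F+tY_F$. Then $\|Y_F\|\le C$ on $\mathcal F$ by (2.1), and $\langle Y_F,\hat J\rangle=\int w\,dQ$ by (2.2). From (2.7),
$$\begin{aligned}\|Z_F\|^2&\le\hat I-\|\hat J-\hat Z_F\|^2+2t\int w\,dQ+2tC\|\hat J-\hat Z_F\|+t^2C^2\\&\le\hat I+2t\int w\,d\hat Q-2t\eta+2t^2C^2 .\end{aligned}$$
Hence $\sup V_L(m,F)\le1/\hat I-2t\eta/\hat I^2+O(t^2)$, and $v_L<v_R$.

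Suppose instead that $\hat Q\in\mathcal C$. Let $m$ have $M=\sup_{\mathcal F}\|Z_F\|<\infty$, so that $m=0$ on $(1-\epsilon,1)$. For $s<1-\epsilon$ put
$$N_s(Q)=\Big\{\int_0^sZ_F^2+\epsilon Z_F^2(s)\Big\}^{1/2}.$$
Given $F\in\mathcal F$, move all the contamination lying beyond $Q(s)$ into $(Q(s),Q(s)+\eta)$, keeping the information finite. This leaves $Z_F$ unchanged on $[0,s]$. The short interval contributes $o(1)$ to $Z_F(1-\epsilon)-Z_F(s)$ as $\eta\to0$. Beyond it $c=\epsilon$, so levels below $1-\epsilon$ remain only if $\epsilon<\frac12$, and at those levels $Q'\le1/h_\epsilon(1-2\epsilon)$. It follows that
$$N_s(Q)\le M+C\int_s^{1-\epsilon}|m|,$$
with $C$ independent of $F$ and $s$. Since $N_s$ is convex and continuous on $\mathcal C$, this bound holds at $\hat Q$. Letting $s\uparrow1-\epsilon$ gives $\|Z_{\hat F}\|\le M$. Finally, $(\int m)^2=\langle Z_{\hat F},\hat J\rangle^2\le M^2\hat I$ by (2.2), so that $v_L\ge1/\hat I$. Q.E.D.

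**REMARK.** The estimators given by $\hat m$ and $\hat J$ are both efficient at $\hat F$, so Scholz's inequality applies to that pair. Nevertheless their maximum variances agree. When $\hat Q\notin\mathcal C$, the L-estimator can be improved by a signed perturbation of its weights. For scores, Lemma 2.1(ii) rules out any departure from monotonicity.

### 2.4. When L-Estimation Attains Huber's Bound

Theorem 3.2 of Wiens (1990) excludes a saddle point if $\psi_0$ is nonconstant on an interval carrying contamination. We first strengthen this to a statement about the value $v_L$. Unimodality is not assumed in this subsection.

**THEOREM 2.3.** *Assume* (1.2)*. If $v_L=v_0$, there are $a\ge0$ and $k>0$ such that $\psi_0=k$ on $(a,\infty)$, while $p_0=\gamma$ and $L\ge-k^2$ on $[0,a)$.*

*Proof.* Let $U$ be a component of $\{x>0\mid p_0>\gamma\}$. If $e\in C_c^\infty(U)$ is multiplied by a small enough constant, both $F_e$ and $F_{-e}$ lie in $\mathcal F$. Along a minimizing sequence of weights, Lemma 2.2 gives $Z\to\varphi_0$ and $S_eZ\to0$. Hence $S_e\varphi_0=0$. Choosing $e$ linear and nonconstant on an arbitrary compact subinterval of $U$, we see from (2.5) that $\psi_0$ equals a constant $k$ on $U$.

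A small mass may be moved symmetrically from $\pm U$ to any other place without leaving $\mathcal F$. The first variation of $I$ therefore gives $2\psi_0'-\psi_0^2\ge-k^2$ on the line, in the sense of distributions. For $u=f_0^{1/2}$ this says that $4u''\le k^2u$. Consequently
$$\omega=e^{-kx/2}(2u'+ku)=2e^{-kx}(e^{kx/2}u)'$$
is nonincreasing, and it vanishes on $U$.

If $k<0$, positivity of $u$ forces $\omega=0$ everywhere to the left of $U$. This contradicts the oddness of $\psi_0$. So $k\ge0$, and positivity forces $\omega=0$ everywhere to the right of $U$. Thus $\psi_0=k$ on $(\inf U,\infty)$, and $k>0$ by integrability. As $U$ was arbitrary, we may take $a=\inf\{x>0\mid p_0>\gamma\}$. Q.E.D.

Write $p_G=2g$ and $P_G=2G-1$. Where $\psi(a)>0$, put $R(a)=P_G(a)+p_G(a)/\psi(a)$. If $(1-\epsilon)R(a)=1$, then
$$p(x)=\gamma(x)\quad(x\le a),\qquad p(x)=\gamma(a)e^{-\psi(a)(x-a)}\quad(x\ge a) \tag{2.8}$$
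is a probability density on $[0,\infty)$.

**THEOREM 2.4.** *Assume* (1.2)*, and let $\psi$ be strictly increasing on some half-line $[x_0,\infty)$, with limit $\psi(\infty)\le\infty$. If*
$$L(x)>-\psi^2(\infty)\quad\text{for all }x, \tag{2.9}$$
*then for all sufficiently small $\epsilon$ we have $v_L=v_0$, attained by the L-estimator efficient at a least informative law of the form* (2.8)*. If* (2.9) *fails, then $v_L>v_0$ for all sufficiently small $\epsilon$.*

*Proof.* We may suppose that $x_0>0$ and $\psi(x_0)>0$.

Let $v_L=v_0$ along a sequence $\epsilon\to0$, and take $a,k$ from Theorem 2.3. Since $p_0\to p_G$ in $L^1$ and $g$ is not exponential on any half-line, $a\to\infty$. Since $p_0\ge\gamma$ with equality at $a$, we have $k\le\psi(a)<\psi(\infty)$ for large $a$. This gives (2.9).

Now assume (2.9). On $[x_0,\infty)$ the function $R$ exceeds 1 and tends to 1. For small $\epsilon$, therefore, (2.8) defines a law $F_1\in\mathcal F$, and $a\to\infty$ as $\epsilon\to0$. Let $m=\psi'\circ\Gamma^{-1}$ on $[0,\Gamma(a)]$, and $m=0$ beyond. Then $Z_{F_1}=\varphi_1$ and $\int m=I(F_1)$. It suffices to prove that $\|Z_F\|^2\le I(F_1)$ on $\mathcal F$, for then $v_0\le v_L\le1/I(F_1)\le v_0$.

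Fix $x_1>x_0$ with $\psi'(x_1)>0$, so large that $L+\psi^2(x_1)>0$ on $[0,x_0]$. The same inequality holds on $[x_0,x_1]$ by monotonicity of $\psi$. Thus
$$L+\psi^2(x_1)\ge\eta>0\quad\text{on }[0,x_1].$$
Put $s_1=\Gamma(x_1)$, and take $\epsilon$ so small that $a>x_1$ and $s_1-\epsilon\ge\Gamma(x_0)$.

For $F\in\mathcal F$ let $\mu=c(s_1)\le\epsilon$, $\xi=Q-Q_1$ and $Y(s)=Z_F(s)-\varphi_1(s)=\int_0^sm\,d\xi$. By (2.1) and an integration by parts,
$$\xi=-c/h_1+O(\mu^2),\qquad Y=O(\mu)\qquad\text{on }[0,s_1],$$
uniformly in $F$ and small $\epsilon$. On $[s_1,\Gamma(a)]$ we have $m\ge0$ and $x_0\le Q\le Q_1$, so that $Q'\le Q_1'$. Thus, beyond $s_1$, $Z_F$ is nondecreasing and $Y$ is nonincreasing. Also $Z_F(s_1)=\psi(x_1)+O(\mu)>0$. Therefore $|Z_F(s)|\le|\varphi_1(s)+Y(s\wedge s_1)|$ for all $s$, and (2.2) gives
$$\|Z_F\|^2-I(F_1)\le2\int_0^{s_1}mh_1\,d\xi+O(\mu^2).$$
Now $2(mh_1)'=h_1\cdot(L\circ Q_1)'$ on $[0,s_1]$. Two integrations by parts turn the right side into
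$$-2\psi'(x_1)\mu+\int_0^{s_1}c\,d(L\circ Q_1)+O(\mu^2)=-\int_0^{s_1}\{L\circ Q_1+\psi^2(x_1)\}\,dc+O(\mu^2).$$
This is at most $-\eta\mu+O(\mu^2)$, which is nonpositive for small $\epsilon$. Q.E.D.

## 3. EXAMPLES

As $\epsilon\to0$, lower semicontinuity of the information gives $v_0\to1/I(G)$. Taking $F=G$ in (2.4), we see that
$$\liminf_{\epsilon\to0}(v_R-v_0)>0\quad\text{if }G\text{ is not strongly unimodal.} \tag{3.1}$$

**EXAMPLE 3.1** (Normal mixtures). Let $G$ be a symmetric finite mixture of normal laws. One component, of variance $\sigma^2$ say, dominates the others exponentially in the right tail. Hence $\psi'(x)\to\sigma^{-2}$ and $\psi(\infty)=\infty$, so that (2.9) holds. If $G$ is not strongly unimodal, Theorem 2.4 and (3.1) give
$$v_0=v_L<v_R\qquad\text{for all sufficiently small }\epsilon .$$
An instance is $\frac12N(-\Delta,1)+\frac12N(\Delta,1)$ with $\Delta>1$. Wiens (1990) showed that the first conclusion of his Theorem 2.3 needs strong unimodality. This example shows that the second needs it too: a saddle point for L-estimation does not in general entail one for R-estimation.

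**EXAMPLE 3.2** (Student's $t_\nu$, $\nu>0$). Here $\psi(x)=(\nu+1)x/(\nu+x^2)$ and $I(G)=(\nu+1)/(\nu+3)$. Since $R'=-p_G\psi'/\psi^2$, the function $R$ decreases from $\infty$ on $(0,\sqrt\nu)$ and then increases to 1. So $(1-\epsilon)R(a)=1$ has a unique root, and $a<\sqrt\nu$. The function $h_\epsilon$ is concave and then convex, and its tangent at $\Gamma(a)$ passes through $(1,0)$. Hence $\hat F$ is given by (2.8), and
$$\hat J(s)=\psi\circ\Gamma^{-1}(s\wedge\Gamma(a)),\qquad\hat m=(\psi'\circ\Gamma^{-1})1_{[0,\Gamma(a)]},\qquad 1/v_R=\int_0^a\psi'\gamma .$$

**THEOREM 3.1.** *For $G=t_\nu$ there is $\epsilon_\nu\in(0,\frac12)$ such that $v_0<v_L<v_R$ if $\epsilon<\epsilon_\nu$. If $\epsilon\ge\epsilon_\nu$, then $v_0<v_L=v_R$ and $\hat m$ attains $v_L$.*

*Proof.* No exponential tail dominates $\gamma$, so $v_L>v_0$ by Theorem 2.3.

Put $\bar P=1-P_G$ and $E(x)=p_G(a)e^{-\psi(a)(x-a)}/\psi(a)$. For $x\ge a$,
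$$\hat P-\Gamma=\epsilon-(1-\epsilon)(E-\bar P).$$
On $(a,\infty)$ the derivative $\psi-\psi(a)$ of $\log(\hat p/\gamma)$ is first positive and then negative, with a negative limit. So $\hat P-\Gamma$ increases from 0 and then decreases to $\epsilon$. It crosses the level $\epsilon$ once, while increasing, at the point $x_1$ where $E=\bar P$.

If $\hat P(x_1)\ge1-\epsilon$, then for each $s<1-\epsilon$ some member of $\mathcal F$ has $Q=\hat Q$ on $[0,s]$. Thus $\hat Q\in\mathcal C$. If $\hat P(x_1)<1-\epsilon$, then $\hat Q(s)<\Gamma^{-1}(s-\epsilon)$ for some $s\in(\epsilon,1-\epsilon)$, and $\hat Q\notin\mathcal C$ by (2.1). By Theorem 2.2,
$$v_L<v_R\iff\bar P(x_1)>\epsilon/(1-\epsilon). \tag{3.2}$$

As $\epsilon$ increases, $a$ decreases. For $x\ge a$ we have $\partial\log E(x)/\partial a=-\psi'(a)\{x-a+1/\psi(a)\}<0$, so $x_1$ increases. Thus $\bar P(x_1)$ is a continuous, decreasing function of $\epsilon$ with values in $(0,1)$. The threshold now follows from (3.2). Q.E.D.

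We next let $\epsilon\to0$ with $\nu$ fixed. In terms of $z=\nu/(\nu+x^2)$,
$$L=\frac{\nu+1}{\nu}\{(\nu+5)z^2-(\nu+3)z\}.$$
So $L$ decreases strictly on $[0,x_*]$ and then increases strictly to 0, where $x_*^2=\nu(\nu+7)/(\nu+3)$. Put
$$\beta=L''(x_*)>0,\quad p_*=2g(x_*),\quad m_*=\psi'(x_*)=-\frac{(\nu+1)(\nu+3)}{\nu(\nu+5)^2},\quad\delta=\Big(\frac{45\epsilon}{\beta p_*}\Big)^{1/5}.$$

**THEOREM 3.2.** *For $G=t_\nu$, as $\epsilon\to0$,*
$$v_L-v_0\sim\Big(\frac{\nu+3}{\nu+1}\Big)^2\big(A_1\epsilon^{11/5}+A_2\epsilon^{1+2/\nu}\big),$$
*where*
$$A_1=\frac{50}{231}\,\frac{m_*^2}{p_*}\Big(\frac{45}{\beta p_*}\Big)^{1/5},\qquad A_2=\frac{\nu}{\nu+2}\big\{2g(0)\nu^{(\nu-1)/2}\big\}^{-2/\nu}.$$

The first term is the cost of not knowing where the contamination lies within a short interval about $x_*$. The second is the cost of the trimming imposed by Lemma 2.1(i). The first dominates if $\nu<5/3$, and the second if $\nu>5/3$.

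The form of $F_0$ is due to Collins and Wiens (1985). We need its behaviour for small $\epsilon$.

**LEMMA 3.1.** *For small $\epsilon$, $p_0=\gamma$ off an interval $(b_1,b_2)$, where $x_*-b_1\sim b_2-x_*\sim\delta$. The function $\psi_0$ is continuous, and $2\psi_0'-\psi_0^2$ equals a constant $-k^2$ on $(b_1,b_2)$. Moreover $L(b_i)+k^2\sim\beta\delta^2/3$ and, uniformly in $t$,*
$$(p_0-\gamma)(x_*+\delta t)=(\epsilon/\delta)\{B'(t)+o(1)\}. \tag{3.3}$$

*Proof.* Let $u=p_G^{1/2}$, so that $4u''=-Lu$. For small $d$ put $k^2=-L(x_*)-\beta d^2/6$ and
$$q_d(t)=(2d)^{-2}\{(L+k^2)u\}(x_*+dt).$$
This extends smoothly to $d=0$, with $q_0(t)=\beta u(x_*)(t^2-\frac13)/8$. Let $r$ solve
$$r''-d^2k^2r/4=q_d,\qquad r(t_1)=r'(t_1)=0 .$$
Then $y(x)=u(x)+d^4r((x-x_*)/d)$ satisfies $4y''=k^2y$.

At $d=0$ the further equations $r(t_2)=r'(t_2)=0$ hold for $(t_1,t_2)=(-1,1)$, with $r=\beta u(x_*)(1-t^2)^2/96$. Their Jacobian in $(t_1,t_2)$ has absolute value $2q_0^2(1)\ne0$. The implicit function theorem gives a solution for small $d$, and convergence in $C^2$ shows that $r>0$ on $(t_1,t_2)$.

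Put $b_i=x_*+dt_i$. On $(b_1,b_2)$ we have $y^2-u^2=(\beta p_*d^4/45)\{B'(t)+o(1)\}$. Its integral in $x$ is continuous in $d$, and so equals $\epsilon/(1-\epsilon)$ for some $d\sim\delta$. Take $p_0=(1-\epsilon)y^2$ on $(b_1,b_2)$ and $p_0=\gamma$ elsewhere. This law has the stated properties.

Finally, $L_0=2\psi_0'-\psi_0^2$ is at least $-k^2$, with equality where $p_0>\gamma$. Hence, as in Huber (1964), $I(F)\ge\int L_0\,dF\ge\int L_0\,dF_0=I(F_0)$ on $\mathcal F$. Q.E.D.

*Proof of Theorem 3.2.* Put $s_i=P_0(b_i)$, $W=[s_1,s_2]$ and $\alpha=1/\nu$. The length of $W$ is $O(\delta)$, and $\psi_0'=(\psi_0^2-k^2)/2\to m_*$ uniformly on $(b_1,b_2)$. Let $\bar\varphi$ be the mean of $\varphi_0$ over $[1-\epsilon,1]$, and put
$$A=\frac{m_*^2\epsilon^2\delta}{p_*}\int_{-1}^1B(1-B),\qquad T=\int_{1-\epsilon}^1(\varphi_0-\bar\varphi)^2 .$$
The integral in $A$ is $50/231$, so $A=A_1\epsilon^{11/5}$. From $\bar P(x)\sim2g(0)\nu^{(\nu-1)/2}x^{-\nu}$ and $\psi(x)\sim(\nu+1)/x$ we obtain $T\sim A_2\epsilon^{1+2\alpha}$. We must show that $I_0^2(v_L-v_0)\sim A+T$. Fix $\kappa\in(0,1)$.

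*Lower bound.* Take finitely many nonzero $\chi_j\ge0$ in $C_c^\infty(-1,1)$ with $\chi=\sum\chi_j<1$. Put
$$\pi_j=\frac{\int\chi_j\,dB}{\int\chi\,dB},\qquad\zeta_j(t)=\int_{-1}^t(\chi_j/\pi_j-\chi)\,dB .$$
Then $\zeta_j\in C_c^\infty(-1,1)$, $\sum\pi_j\zeta_j=0$, and $B'+\zeta_j'>0$ on $(-1,1)$.

Let $\chi\to1$ while the diameters of the supports of the $\chi_j$ tend to zero. Then $\zeta_j$ approaches $-B$ to the left of the support of $\chi_j$, and $1-B$ to its right. Hence $\sum\pi_j\int\zeta_j^2\to\int B(1-B)$. Fix a choice for which this sum exceeds $(1-\kappa)\int B(1-B)$.

Set $e_j(x_*+\delta t)=-(\epsilon/p_*)\zeta_j(t)$. On the support of $e_j$, (3.3) gives
$$p_0(x)-\gamma(x+e_j(x))\{1+e_j'(x)\}=(\epsilon/\delta)\{B'(t)+\zeta_j'(t)+o(1)\}>0,$$
so that $F_{e_j}\in\mathcal F$ for small $\epsilon$. Writing $\|\cdot\|_W$ for the norm of $L^2(W)$, we obtain from the two expressions for $S_e$ that
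$$\|S_{e_j}z\|_W\le C(\epsilon/\delta)\|z\|_W,\qquad S_{e_j}\varphi_0=m_*e_j+o(\epsilon)\quad\text{uniformly on }W .$$

Let $m$ have finite maximum variance and $\int m=I_0$. Put $Z=Z_{F_0}$ and $\rho=Z-\varphi_0$. By Lemma 2.1(i), $Z$ is constant on $[1-\epsilon,1]$, so $\|\rho\|^2\ge T+\|\rho\|_W^2$. Lemma 2.2 now gives
$$I_0^2\{\sup V_L-v_0\}\ge T+\Big(1-\frac{C^2\epsilon^2}{\kappa\delta^2}\Big)\|\rho\|_W^2+(1-\kappa)\sum\pi_j\|S_{e_j}\varphi_0\|_W^2 .$$
For small $\epsilon$, and for all such $m$, this is at least $T+(1-\kappa)^2A$.

*Upper bound: the weights.* Let $K_0=(\psi_0'p_0)\circ Q_0$. Off $W$ we have $K_0'=\frac12L'\circ Q_0$. Thus $K_0$ decreases on $[0,s_1)$, is constant inside $W$, and increases on $(s_2,1)$. By Lemma 3.1 it jumps down at $s_1$ and up at $s_2$, by amounts of exact order $\delta^2$.

On $W$ put $\xi_+(s)=\Gamma^{-1}(s)-Q_0(s)$ and $\xi_-(s)=Q_0(s)-\Gamma^{-1}(s-\epsilon)$. At $s=P_0(x_*+\delta t)$ these equal $(\epsilon/p_*)\{B(t)+o(1)\}$ and $(\epsilon/p_*)\{1-B(t)+o(1)\}$, respectively. So
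$$m_*^2\int_W\xi_+\xi_-\sim A. \tag{3.4}$$
Let $K_1(s)=\frac12m_*^2\int_{s_1}^s(\xi_+-\xi_-)$ on $[s_1,s_2)$, and $K_1=0$ elsewhere. Its total variation is $O(\epsilon\delta)$.

Fix $s_3\in(P_G(x_*),1)$, and put $s_4=1-(1+2\kappa)\epsilon$ and $s_5=1-(1+\kappa)\epsilon$. Define $m$ as follows:

- on $[0,s_4)$, $m=(K_0+K_1)/h_0$;
- on $[s_4,s_5)$, $m$ is the constant for which $\int_{s_4}^{s_5}m\,dQ_0=\bar\varphi-\varphi_0(s_4)$;
- on $[s_5,1]$, $m=0$.

The constant is $O(\epsilon^{2\alpha})$. Below, $C$ may depend on $\kappa$ but $C_0$ does not, and all estimates are uniform in $F\in\mathcal F$.

We have $Z_{F_0}-\varphi_0=\rho_1+\rho_2$, where $\rho_1(s)=\int_0^sK_1/h_0^2=O(\epsilon\delta^2)$. The function $\rho_2$ vanishes on $[0,s_4]$, is bounded in modulus by $\varphi_0(s_4)$ on $[s_4,1-\epsilon]$, and equals $\bar\varphi-\varphi_0$ thereafter. Hence
$$\|\rho_2\|^2\le(1+C_0\kappa)T,\qquad N:=\int m=\langle Z_{F_0},\varphi_0\rangle\to I(G).$$
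For $F\in\mathcal F$ put $\xi=Q-Q_0$, $Y(s)=\int_0^sm\,d\xi$ and $K=mh_0$. By (2.2), $\langle Z_F,\varphi_0\rangle=N-\int\xi\,dK$. Expanding $\|Z_F-\varphi_0\|^2$ and using $2N-I_0\le N^2/I_0$, we get
$$N^2\{V_L(m,F)-v_0\}\le\|\rho_1+\rho_2+Y\|^2-2\int\xi\,dK. \tag{3.5}$$

*Upper bound: the linear term.* Put $\mu=c(s_1)+\epsilon-c(s_2)$ and $\mu'=\epsilon-c(s_3)$, both at most $\epsilon$. Let $\Lambda=\delta^2\mu+\mu'$. From (2.1), $\xi\le0$ on $[0,s_1]$, $\xi\ge0$ on $[s_2,1)$, and $-\xi_-\le\xi\le\xi_+$ on $W$. Also
$$|\xi|\le C\mu\ \text{ on }[0,s_1]\cup[s_2,s_3],\qquad \xi\le\mu'/h_\epsilon\le C\mu'(1-s)^{-1-\alpha}\ \text{ on }[s_3,s_5]. \tag{3.6}$$
In the other direction, $|\xi(s_1)|+\xi(s_2)\ge\mu/C$, and $\xi\ge\mu'/C$ on $[s_2,s_3]$. The measure $\xi\,dK_0$ is nonnegative, so these lower bounds give
$$\int_{[0,s_4)}\xi\,dK_0\ge\Lambda/C .$$
The jump of $K_1$ at $s_2$ contributes $O(\epsilon\delta\mu)$ to $\int\xi\,dK$. On $[s_4,s_5]$ the variation of $K$, including jumps, is $O(\epsilon^{1+3\alpha})$, which by (3.6) contributes $O(\epsilon^{2\alpha}\mu')$. Both contributions are $o(1)\Lambda$. For small $\epsilon$, therefore,
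$$-2\int\xi\,dK\le-m_*^2\int_W(\xi_+-\xi_-)\xi-\Lambda/C. \tag{3.7}$$

*Upper bound: the quadratic term.* Write $Y=m\xi-\int_0^s\xi\,dm$ and $Y_2=Y-m_*\xi1_W$. On $[0,s_3]$, $m$ and its variation are uniformly bounded. Inside $W$ its variation is $O(\delta)$, and $m\to m_*$ uniformly. So
$$|Y_2|\le C(\mu+\epsilon\delta)+o(\epsilon)1_W\qquad\text{on }[0,s_3].$$
Beyond $s_3$ we have $|m|\le C(1-s)^{2\alpha}$ and $|m'|\le C(1-s)^{2\alpha-1}$, with jumps $O(\epsilon^{2\alpha})$ at $s_4$ and $s_5$. With $\alpha'=\min(\alpha,\frac14)$, (3.6) gives
$$|Y_2|\le C(\mu+\epsilon\delta)+C\mu'\max(1-s,\epsilon)^{\alpha'-1}\qquad\text{on }[s_3,1].$$
Consequently
$$\|\rho_1+Y_2\|^2\le C(\epsilon\mu+\epsilon^{2\alpha'}\mu')+o(\epsilon^2\delta)=o(1)(\Lambda+A).$$
The functions $\xi1_W$ and $\rho_2$ have disjoint supports, and $m_*^2\int_W\xi^2\le C_0A$. Using $\|x+y\|^2\le(1+\kappa)\|x\|^2+(1+\kappa^{-1})\|y\|^2$, we find that
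$$\|\rho_1+\rho_2+Y\|^2\le m_*^2\int_W\xi^2+T+C_0\kappa(A+T)+o(1)(\Lambda+A). \tag{3.8}$$

On $W$ we have $(\xi-\xi_+)(\xi+\xi_-)\le0$, that is, $\xi^2-(\xi_+-\xi_-)\xi\le\xi_+\xi_-$. Substituting (3.7) and (3.8) in (3.5), and using (3.4), we obtain
$$N^2\{\sup V_L(m,F)-v_0\}\le(1+C_0\kappa+o(1))(A+T).$$
Since $\kappa$ is arbitrary, the two bounds match. Q.E.D.

**REMARKS.** For the Cauchy law, numerical evaluation of (3.2) gives $\epsilon_1\approx0.164$, and the constant in Theorem 3.2 gives $v_L-v_0\approx0.495\,\epsilon^{11/5}$ as $\epsilon\to0$. Both $v_0$ and $v_L$ tend to 2, whereas $v_R$ tends to about $2.28$. This agrees with the efficiency $0.878$ found by Feng et al. (2024) for convex M-estimation at the uncontaminated Cauchy law.

The ratio $v_R/v_L$ is unbounded over the Student family. Indeed $v_L\to(\nu+3)/(\nu+1)<3$ as $\epsilon\to0$, while for every $\epsilon$
$$1/v_R=\hat I\le\psi(a)\hat h(0)\le4g^2(0)/\bar P(\sqrt\nu),$$
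and the last expression tends to zero with $\nu$.

We have not determined $v_L$ exactly at fixed $\epsilon<\epsilon_\nu$, nor the largest $\epsilon$ for which the first conclusion of Theorem 2.4 holds.
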